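\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\fp}{\mathrm{fp}}

\title{The Limits of Properly Learning Geometric Concepts\\ with Nasty Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove computational lower bounds for properly learning halfspaces and low-degree polynomial threshold functions (PTFs) when an $\eps$-fraction of the data is corrupted. The bounds rest on worst-case assumptions and hold even if only labels are corrupted.

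Under the Gaussian distribution, halfspaces can be properly learned to the optimal error $O(\eps)$ in polynomial time. Assuming the randomized Exponential Time Hypothesis, we show that this is impossible for PTFs of any degree $d\ge4$, and that the error must be at least $\eps\log^{(1-o(1))d}(1/\eps)$, where $o(1)\to0$ as $d\to\infty$.

For halfspaces in $\R^n$ under arbitrary distributions, we show that it is NP-hard to distinguish optimal error $n^{-1+\delta}$ from optimal error $n^{-\delta}$, for every $\delta>0$. Hence the factor of about $n$ lost by the classical algorithm of Kearns and Li is essentially the best possible for a proper learner.

Both results derive from a hardness theorem for monotone circuits: the minimum weight of a satisfying assignment of a size-$M$ circuit is NP-hard to approximate within $M^{1-\delta}$. Its proof is elementary and does not use the PCP theorem.
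\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that an adversary alters an $\eps$-fraction of a training set labeled by a linear threshold function (LTF) or a low-degree polynomial threshold function (PTF). With unlimited time, a learner can find a hypothesis in the same class with error $O(\eps)$. We ask how close a polynomial-time learner can come to this.

For LTFs in $\R^n$ under an arbitrary distribution, the subsampling algorithm of Kearns and Li~\cite{KL93} has error $\tilde O(n\eps)$. For the Gaussian distribution, Diakonikolas, Kane and Stewart~\cite{DKS18} removed the dependence on the dimension. They obtained error $O(\eps)$ for LTFs and $\eps^{\Omega(1/d)}$ for degree-$d$ PTFs, and they named $O(\eps)$ as the standard to aim for. All of these algorithms are {\em proper}, meaning that the hypothesis belongs to the class being learned. An improper learner with error $O_{c,d}(\eps^{1-c})$ for Gaussian PTFs was later given in~\cite{DKKLZ24}, where error $O_d(\eps)$ was left open. This leads to two questions:
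\begin{quote}
{\em Can low-degree PTFs be properly learned to error $O(\eps)$ under the Gaussian distribution? Without a distributional assumption, can the exponent in the Kearns--Li bound be improved?}
\end{quote}

\paragraph{Overview of Our Results.}
For proper learners, the answer to both questions is no. Under the Gaussian distribution, error $O(\eps)$ is unattainable from degree $4$ on, and for large $d$ the unavoidable loss is close to $\log^d(1/\eps)$. For LTFs under arbitrary distributions, the unavoidable loss is close to $n$. The two statements are connected by an embedding theorem. It shows that a region of Gaussian mass about $\eps$ can hold a worst-case instance with nearly $\log^{d-1}(1/\eps)$ variables.

\subsection{Noise Models}

In the {\em nasty noise model}~\cite{BEK02}, examples are drawn independently from a distribution $D$ and labeled by a target $f$. An adversary inspects them and replaces at most an $\eps$-fraction by arbitrary labeled examples. A learner is given $\eps$ and the resulting sample. It has {\em error} $\beta$ if, with probability at least $2/3$, its hypothesis $h$ satisfies $\Pr_{x\sim D}[h(x)\ne f(x)]\le\beta$.

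Our adversaries only flip labels. They make the label of each point $x$ equal to $y(x)$, for a fixed function $y$. If $\Pr_D[f\ne y]\le\eps/10$, then by Markov's inequality this is within the adversary's budget with probability at least $9/10$. So, given examples $(x,y(x))$, a learner with error $\beta$ returns with probability more than $1/2$ a hypothesis with
\begin{equation}\label{eq:learner}
\Pr_D[h\ne y]\le\beta+\eps\;.
\end{equation}
We use nothing else about the learner, so our lower bounds also hold in the agnostic model.

\subsection{Previous Work}

Arora, Babai, Stern and Sweedyk~\cite{ABSS97} showed that minimizing the number of mistakes of an LTF is hard within a factor $2^{\log^cn}$ for a constant $c<1$; see also~\cite{AK98}. Proper weak learning under arbitrary distributions is hard for LTFs~\cite{FGKP09,GR09}, and related results for PTFs appear in~\cite{DOSW11}. Hardness for improper learners is known under average-case or lattice assumptions~\cite{Dan16,Tie23}. We know of no earlier NP-hardness result for LTFs with a polynomial factor.

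Under the Gaussian and other log-concave distributions, constant-factor proper learners for LTFs are given in~\cite{ABL17,DKS18,Zhe26}. Functions of a few LTFs are treated in~\cite{DKM26,TV26}. The Gaussian lower bounds of~\cite{DKPZ21,DKR23} concern error $\opt+\eps$, and they do not exclude a constant factor.

The minimum monotone satisfying assignment problem was studied in~\cite{ABMP01}. It is known to be NP-hard within $2^{\log^{1-o(1)}M}$~\cite{DS04} and within $M^{1/(\log\log M)^{O(1)}}$~\cite{Hir22}. A polynomial factor is known under a planted dense subgraph conjecture~\cite{CNW16}.

Our reduction builds on three earlier ideas. Umans~\cite{Uma99} encoded witnesses by dispersers to get polynomial factors for circuits that compute a monotone function but may contain negations. Marx~\cite{Mar13} used perfect hashing inside monotone circuits, at a cost exponential in the weight of the solution. Gap amplification by self-composition appears in~\cite{ABSS97,ABMP01}. The step we add is a polynomial-size decoder for the disperser that has no negations.

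\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take $\sign(0)=1$. A degree-$d$ PTF is the sign of a real polynomial of degree at most $d$, and an LTF is a degree-$1$ PTF. Implied constants may depend on fixed parameters such as $d$ and $\delta$.

A {\em monotone circuit} $C$ consists of input nodes and AND and OR gates with two children each. One node, $\out$, is the output. The {\em height} of a node is the length of its longest path to an input, and the {\em depth} of $C$ is the largest height. For a set $X$ of nodes, $C(X)$ denotes the output when the nodes of $X$ are held at $1$ and all other inputs are $0$. We let
\[
\opt(C)=\min\{|Y|: Y\text{ is a set of inputs and }C(Y)=1\}\ge1\;.
\]

A 3CNF formula has {\em size} $m$ if it has at most $m$ variables and at most $m$ clauses. By the sparsification lemma~\cite{IPZ01}, the randomized Exponential Time Hypothesis (rETH) implies that no bounded-error randomized algorithm decides satisfiability of such formulas in time $2^{O(\sqrt m)}$. This is the only consequence of rETH that we need.

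\subsection{Our Results}

We begin with the combinatorial theorem behind our lower bounds.

\begin{theorem}[Hardness of Monotone Circuit Minimization]\label{thm:circuit-informal}
For every $\delta\in(0,1/2)$, given a monotone circuit $C$ with at most $M$ nodes and depth $O(\log^2M)$, it is NP-hard to distinguish $\opt(C)\le M^\delta$ from $\opt(C)\ge M^{1-\delta}$.
\end{theorem}

Its first consequence is that the Kearns--Li bound is tight for proper learners, up to a factor $n^{o(1)}$.

\begin{theorem}[Properly Learning LTFs under Arbitrary Distributions]\label{thm:ltf-informal}
Let $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\poly(n,1/\eps)$ time algorithm properly learns LTFs on $\R^n$ under arbitrary distributions with nasty noise to error $n^{1-\delta}\eps$.
\end{theorem}

Our second lower bound holds for the standard Gaussian distribution.

\begin{theorem}[Properly Learning PTFs under the Gaussian Distribution]\label{thm:ptf}
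Assume rETH, and consider proper learners for degree-$d$ PTFs under $N(0,I_n)$ with nasty noise.
\begin{itemize}
\item[(a)] For every $d\ge4$, no such learner has error $O(\eps)$ and runs in time $\poly(n,1/\eps)$.
\item[(b)] For all $\delta\in(0,1)$ and $A\ge1$, and every sufficiently large $d$, no such learner has error $O(\eps\log^{(1-\delta)d}(1/\eps))$ and runs in time $\exp(O(\log^A(n/\eps)))$.
\end{itemize}
\end{theorem}

The constants in the error and running time may depend arbitrarily on $d$. Our hard instances have $n\le\log(1/\eps)$. In that range, the Kearns--Li algorithm applied to the $O(n^d)$ monomials has error $O(\eps\log^{d+1}(1/\eps))$, so the exponent in (b) is asymptotically tight there.

These theorems say nothing about improper learners. The Gaussian cases $d=2$ and $d=3$ are also not covered.

\subsection{Our Techniques}

\paragraph{Monotone Circuits.}
We encode each partial assignment of a formula as a small set of inputs, in such a way that no set of moderate size contains more than polynomially many encodings. An ordinary algorithm could list the encoded assignments by divide and conquer and test each one. A monotone circuit cannot store such a list. It can, however, record that some listed assignment has a given short fingerprint and passes one given test. If the fingerprint is injective on the list, then records with the same fingerprint describe the same assignment, and AND gates can combine them. We require acceptance under every fingerprint function in a polynomial-size family. A true witness passes under all of them, and at least one of them is injective.

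\paragraph{LTFs.}
Give each node $g$ a real variable $z_g$. An AND gate becomes $z_g\le\min(z_{g_1},z_{g_2})$, an OR gate becomes $z_g\le z_{g_1}+z_{g_2}$, and an input becomes $z_g\le0$. Each linear inequality is a labeled example. To make $z_{\out}$ positive, one must violate the constraints on a set of nodes that satisfies the circuit.

\paragraph{Gaussian PTFs.}
Here we cannot choose the distribution, but we can make the positive region a union of tiny pieces near vertices of a hypercube. Each piece is shaped so that many lines in a fixed direction cross its boundary $d$ times. On such a line, a degree-$d$ hypothesis is determined up to its leading coefficient, and that coefficient is the same on all parallel lines. Fitting a piece therefore prescribes the {\em value} of the polynomial at a vertex, while abandoning the piece has a fixed cost. Finally, the alternating sum of the values over a $d$-dimensional parallelepiped depends only on the top-degree coefficients. This lets us impose an arbitrary sparse linear system on those coefficients.

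\subsection{Organization}

Section~\ref{sec:circuits} proves Theorem~\ref{thm:circuit-informal}, and Section~\ref{sec:ltfs} deduces Theorem~\ref{thm:ltf-informal}. Section~\ref{sec:ptfs} contains the embedding into Gaussian space and the proof of Theorem~\ref{thm:ptf}.

\section{Hardness of Monotone Circuit Minimization}\label{sec:circuits}

This section proves a stronger form of Theorem~\ref{thm:circuit-informal}, in which gates may also be switched on at a price.

\begin{theorem}\label{thm:circuit}
For every $\delta\in(0,1/2)$, there is a polynomial-time algorithm that maps a 3CNF formula $\varphi$ of size $m$ to an integer $M$ with $m\le M\le\poly(m)$, a monotone circuit $C$ of depth $O(\log^2M)$, and positive integer weights on the nodes of $C$. Inputs have weight $1$, the total weight is at most $M$, and:
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, then $\opt(C)\le M^\delta$.
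\item[(ii)] If $\varphi$ is unsatisfiable, then every set $X$ of nodes with $C(X)=1$ has weight at least $M^{1-\delta}$.
\end{itemize}
\end{theorem}

By padding, we may assume that $m$ is a large power of two, and that $\varphi$ has exactly $m$ variables and at least one clause. The main step is to get a gap that is nearly as large as the number of {\em inputs}.

\begin{proposition}\label{prop:base}
Fix $t\in\Z_+$. From $\varphi$ one can compute in polynomial time a monotone circuit $C_1$ of depth $O(\log^2m)$ with $u$ inputs, where $m^{t^2}\le u\le O(m^{(t+1)(t+2)})$. If $\varphi$ is satisfiable, then $\opt(C_1)=O(m^{2t+2})$. Otherwise $\opt(C_1)\ge m^{t^2}/2$.
\end{proposition}

\subsection{A Linear Disperser}

Let $K=m^t$, and let $\ell$ be a prime between $2tKm$ and $4tKm$. Let $E=\F_\ell\times[m]^t$. For $e=(\beta,i_1,\dots,i_t)\in E$, define the additive map $\psi_e:\Z^m\to\F_\ell^t$ by
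\[
\psi_e(a)=\Big(\sum_{i\le i_1}a_i\beta^i,\ \dots,\ \sum_{i\le i_t}a_i\beta^i\Big)\;.
\]
Hashing several blocks with one seed and trying several choices of block boundaries are standard devices for building dispersers~\cite{NZ96,SSZ98}. For our parameters the analysis is short.

\begin{lemma}\label{lem:disperser}
Let $L=(2mK)^t$. If $\mathcal A\subseteq\{0,1\}^m$ and $|\mathcal A|>L$, then there are at least $K^t/2$ distinct pairs $(e,\psi_e(a))$ with $e\in E$ and $a\in\mathcal A$.
\end{lemma}

\begin{proof}
Consider the binary tree of prefixes of strings in $\mathcal A$. Call every node {\em $0$-rich}. Call a node {\em $(j+1)$-rich} if it has $K$ descendants of a common length that are all $j$-rich. Ancestors of $j$-rich nodes are $j$-rich.

We claim that, for $j\ge1$, a node that is not $j$-rich has at most $(2mK)^j$ leaves below it. For $j=1$ it has fewer than $K$. For the inductive step, it suffices to consider a node $v$ that is $j$-rich but not $(j+1)$-rich. The $j$-rich nodes in the subtree of $v$ are not leaves, and there are fewer than $K$ of each length. So there are at most $mK$ of them, and they have at most $2mK$ children that are not $j$-rich. Every leaf under $v$ lies in the subtree of one of these children, and the claim follows.

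Thus the root is $t$-rich. Unfolding the definition gives a complete $K$-ary tree of height $t$ whose nodes are prefixes, in which siblings are distinct strings of equal length. To each of its $K^t$ root-to-leaf paths $v_1,\dots,v_t$, we attach the lengths $i_1,\dots,i_t$ of these prefixes and a string $a\in\mathcal A$ extending $v_t$.

Choose $\beta\in\F_\ell$ uniformly and give each string $v$ the hash value $\sum_iv_i\beta^i$. Two siblings collide with probability at most $m/\ell$. Call a path {\em good} if none of its nodes collides with a sibling. Each path is good with probability at least $1-tKm/\ell\ge1/2$, so for some $\beta$ there are at least $K^t/2$ good paths. Two good paths first differ at some level $j$, where they pass through siblings. The $j$-th coordinates of their values $\psi_{(\beta,i_1,\dots,i_t)}(a)$ therefore differ.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}

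Let $I$ range over the $2m-1$ dyadic subintervals of $[m]$. An {\em assignment on $I$} is a vector in $\{0,1\}^m$ that vanishes outside $I$. We write $a_I$ for the assignment on $I$ that agrees with $a$ there. The circuit has an input $y(I,e,\alpha)$ for each $I$, each $e\in E$ and each $\alpha\in\F_\ell^t$. Since $\ell=\Theta(m^{t+1})$, the number of inputs $u=(2m-1)m^t\ell^{t+1}$ is in the stated range.

For each clause $c$, let $\psi_c:\Z^m\to\F_2^3$ return the values of its three variables. Let $E^+$ consist of $E$ and the clauses. Let $\ell'$ be a prime between $2m^2L^4$ and $4m^2L^4$. For $\gamma\in\F_{\ell'}$, define the {\em fingerprint} $\fp_\gamma(a)=\sum_ia_i\gamma^i\in\F_{\ell'}$. All of these maps are additive.

\begin{framed}
\noindent{\bf The circuit $C_1$.} For all $\gamma,\sigma\in\F_{\ell'}$, all $I$, all $e\in E^+$, and all $\alpha$ in the codomain of $\psi_e$, there are two gates, $\mathrm{Cand}_\gamma(I,\sigma,e,\alpha)$ and $\mathrm{Surv}_\gamma(I,\sigma,e,\alpha)$.
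\begin{enumerate}
\item If $|I|=1$, then $\mathrm{Cand}_\gamma(I,\sigma,e,\alpha)$ is a constant. It is $1$ exactly when one of the two assignments $a$ on $I$ has $\fp_\gamma(a)=\sigma$ and $\psi_e(a)=\alpha$.
\item If $I$ has halves $I'$ and $I''$, then
\[
\mathrm{Cand}_\gamma(I,\sigma,e,\alpha)=\bigvee_{\substack{\sigma'+\sigma''=\sigma\\ \alpha'+\alpha''=\alpha}}\mathrm{Surv}_\gamma(I',\sigma',e,\alpha')\wedge\mathrm{Surv}_\gamma(I'',\sigma'',e,\alpha'')\;.
\]
\item For every $I$,
\[
\mathrm{Surv}_\gamma(I,\sigma,e,\alpha)=\mathrm{Cand}_\gamma(I,\sigma,e,\alpha)\wedge\bigwedge_{e'\in E}\bigvee_{\alpha'}\big(\mathrm{Cand}_\gamma(I,\sigma,e',\alpha')\wedge y(I,e',\alpha')\big)\;.
\]
\item The output is
\[
\bigwedge_\gamma\ \bigvee_\sigma\ \bigwedge_{\text{clauses }c}\ \bigvee_{\alpha\text{ satisfying }c}\mathrm{Cand}_\gamma([m],\sigma,c,\alpha)\;.
\]
\end{enumerate}
\end{framed}

There are polynomially many gates, in $O(\log m)$ layers. Reducing the fan-in to two makes the depth $O(\log^2m)$. To remove constants, we replace $1$ by the OR of all inputs and $0$ by the AND of all inputs. This can only change the output when no input or every input is set, and neither case affects the bounds below.

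\paragraph{Completeness.}
Let $a$ satisfy $\varphi$, and set the inputs $y(I,e,\psi_e(a_I))$ for all $I$ and all $e\in E$. There are $(2m-1)|E|=O(m^{2t+2})$ of them. By induction on $|I|$, both gates with index $(I,\fp_\gamma(a_I),e,\psi_e(a_I))$ equal $1$, for every $\gamma$ and every $e\in E^+$. Hence the output is $1$.

\paragraph{Soundness.}
Let $Y$ be a set of inputs with $|Y|<K^t/2$ and $C_1(Y)=1$. We show that $\varphi$ is satisfiable.

Call an assignment $a$ on $I$ a {\em candidate} if $|I|=1$ or if its restrictions to both halves of $I$ are survivors. Call it a {\em survivor} if it is a candidate and $y(I,e,\psi_e(a))\in Y$ for all $e\in E$. These notions do not depend on $\gamma$.

By Lemma~\ref{lem:disperser}, each interval has at most $L$ survivors, and so at most $L^2$ candidates. Two distinct assignments have the same fingerprint for at most $m$ values of $\gamma$. Since $2m\binom{L^2}{2}m<\ell'$, we can fix $\gamma$ so that, for every $I$, the map $\fp_\gamma$ is injective on the candidates on $I$.

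\begin{claim}
If $\mathrm{Cand}_\gamma(I,\sigma,e,\alpha)=1$, then some candidate $a$ on $I$ has $\fp_\gamma(a)=\sigma$ and $\psi_e(a)=\alpha$. If $\mathrm{Surv}_\gamma(I,\sigma,e,\alpha)=1$, then this candidate is a survivor.
\end{claim}

\begin{proof}
We use induction on $|I|$. For $|I|=1$, the first statement holds by definition. For larger $I$, the inductive hypothesis gives survivors $a'$ on $I'$ and $a''$ on $I''$ whose fingerprints sum to $\sigma$ and whose $\psi_e$-values sum to $\alpha$. We take $a=a'+a''$.

For the second statement, consider any $e'\in E$. The gate and the first statement provide a candidate $b$ on $I$ with $\fp_\gamma(b)=\sigma$ and $y(I,e',\psi_{e'}(b))\in Y$. By injectivity, $b=a$. As this holds for all $e'$, the candidate $a$ is a survivor.
\end{proof}

Since the output is $1$, there is a $\sigma$ such that each clause is satisfied by some candidate on $[m]$ with fingerprint $\sigma$. There is only one such candidate, so it satisfies $\varphi$. \qed

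\subsection{Proof of Theorem~\ref{thm:circuit}}

Let $\kappa=m^{t^2}/2\le u$. Choose the constant $t$ so that, for large $m$, we have $\kappa\ge u^{1-\delta/2}$, and $\opt(C_1)\le u^\delta$ when $\varphi$ is satisfiable. Let $S=\poly(m)$ be the number of gates of $C_1$. Choose a constant $s$ such that $sS+1\le u^{s\delta/2}$ for large $m$.

Let $C_0$ be a single input of weight $1$. For $j\ge1$, form $C_j$ from a {\em top copy} of $C_1$ by identifying each of its inputs with the output of a separate copy of $C_{j-1}$. Give the gates of the top copy weight $\kappa^j$. Set $C=C_s$. Its depth is $O(\log^2m)$, and its total weight is
\[
u^s+\sum_{j=1}^su^{s-j}S\kappa^j\ \le\ (sS+1)u^s\ =:\ M\;.
\]
If $\varphi$ is satisfiable, then $\opt(C)\le\opt(C_1)^s\le M^\delta$.

Suppose that $\varphi$ is unsatisfiable and $C_j(X)=1$. Either $X$ contains a gate of the top copy, or at least $\kappa$ copies of $C_{j-1}$ output $1$. By induction, $X$ has weight at least $\kappa^j$. Since $M\le u^{s(1+\delta/2)}$, we have $\kappa^s\ge u^{s(1-\delta/2)}\ge M^{1-\delta}$. \qed

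\section{Hardness of Properly Learning LTFs under Arbitrary Distributions}\label{sec:ltfs}

We prove the following detailed version of Theorem~\ref{thm:ltf-informal}.

\begin{theorem}\label{thm:ltf}
Let $\delta\in(0,1/2)$. Given a multiset of labeled points in $\Z^n$, in which no point has both labels, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(i)] Some LTF errs on at most an $n^{-1+\delta}$ fraction of the examples.
\item[(ii)] Every LTF errs on at least an $n^{-\delta}$ fraction of the examples.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:circuit} with parameter $\delta/2$ to get $M$, a circuit $C$ of depth $H$, and weights $\omega_g$. Let $n=M$ and $B=2^{H+1}$. Give each node $g$ its own standard basis vector $e_g\in\R^n$. The positive examples are the following, where $g_1,g_2$ are the children of $g$:
\begin{itemize}
\item for an input $g$, the point $-Be_g$;
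\item for an AND gate $g$, the points $B(e_{g_1}-e_g)$ and $B(e_{g_2}-e_g)$, each taken $\omega_g$ times;
\item for an OR gate $g$, the point $B(e_{g_1}+e_{g_2}-e_g)$, taken $\omega_g$ times;
\item the origin, taken $M$ times.
\end{itemize}
The only negative example is $-e_{\out}$, taken $M$ times. There are between $2M$ and $4M$ examples.

Suppose that $C(Y)=1$ for a set $Y$ of at most $M^{\delta/2}$ inputs. Let $w_g\in\{0,1\}$ be the value of node $g$ under $Y$. Then $\sign(w\cdot x+1/2)$ errs only on the examples of the inputs in $Y$, which gives (i).

Now suppose that $\varphi$ is unsatisfiable and that $\sign(w\cdot x+\theta)$ makes fewer than $M^{1-\delta/2}$ errors. It is correct on $0$ and on $-e_{\out}$, so $0\le\theta<w_{\out}$. Let $X$ be the set of nodes that have a misclassified example. Its weight is less than $M^{1-\delta/2}$, so $C(X)=0$.

We claim that every node $g$ of height $j$ that evaluates to $0$ under $X$ has $w_g\le(2^{j+1}-1)\theta/B$. Such a node is not in $X$. If it is an input, then $w_g\le\theta/B$. If it is an AND gate, then some child $g_i$ evaluates to $0$, and $w_g\le w_{g_i}+\theta/B$. If it is an OR gate, then both children evaluate to $0$, and $w_g\le w_{g_1}+w_{g_2}+\theta/B$. The claim follows by induction. It gives $w_{\out}\le\theta$, a contradiction. So every LTF errs on at least an $M^{-\delta/2}/4\ge n^{-\delta}$ fraction of the examples.
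\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltf-informal}]
Use Theorem~\ref{thm:ltf} with parameter $\delta/3$. Run the learner on the uniform distribution over the multiset, with $\eps=10n^{-1+\delta/3}$. In case (i), by~\eqref{eq:learner}, with probability more than $1/2$ it returns an LTF that errs on at most an $(n^{1-\delta}+1)\eps<n^{-\delta/3}$ fraction of the examples. In case (ii), no such LTF exists. Counting the errors of the hypothesis distinguishes the two cases.
\end{proof}

\section{Hardness of Properly Learning PTFs under the Gaussian Distribution}\label{sec:ptfs}

Theorem~\ref{thm:ptf} rests on the following embedding, which preserves the optimum up to a constant factor. We first deduce the theorem and then prove the embedding.

\begin{proposition}[Embedding a Circuit in Gaussian Space]\label{prop:embed}
Fix $d\ge4$, and let $d_0$ be the largest even integer not exceeding $d$. There is a constant $c\ge1$ with the following property. Given a monotone circuit $C$ with at most $M$ nodes ($M\ge2$) and depth $H$, one can compute in time $\poly(M)$ a dimension $n$, a number $\mu>0$, and a function $y:\R^n\to\{\pm1\}$ described by $\poly(M)$ polynomial inequalities, such that
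\[
n=\Theta\big(M^{1/(d_0-1)}\big)\;,\qquad\log(1/\mu)=\Theta\big(n(H+\log M)\big)\;,
\]
and the following hold under $N(0,I_n)$:
\begin{itemize}
\item[(i)] Some degree-$d$ PTF $f$ has $\Pr[f\ne y]\le c\mu\cdot\opt(C)$.
\item[(ii)] Every degree-$d$ PTF $h$ has $\Pr[h\ne y]\ge(\mu/c)\cdot\opt(C)$.
\end{itemize}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:ptf}}

Suppose that a proper learner has error $G\eps$, where $G$ may depend on $\eps$. For $1\le k\le M$, we use it to distinguish
\begin{equation}\label{eq:gap}
\opt(C)\le k\qquad\text{from}\qquad\opt(C)\ge20c^2(G+1)k\;.
\end{equation}
Apply Proposition~\ref{prop:embed} and set $\eps=10c\mu k$. Run the learner, for at most its allotted time, on Gaussian examples labeled by $y$. In the first case, \eqref{eq:learner} gives $\Pr[h\ne y]\le(G+1)\eps$ with probability more than $1/2$. In the second case, every degree-$d$ PTF has $\Pr[h\ne y]\ge2(G+1)\eps$. Estimating this probability from $O(1/\eps)$ fresh examples, and repeating a constant number of times, decides~\eqref{eq:gap} with bounded error.\footnote{Real inputs cause no difficulty. By Gaussian anticoncentration~\cite{CW01}, rounding the examples to a number of bits polynomial in the running time changes the value of $y$ or of a fixed degree-$d$ PTF with negligible probability.} If $H=O(\log^2M)$, then for large $M$ we have
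\begin{equation}\label{eq:eps}
n\le\log(1/\eps)=M^{1/(d_0-1)+o(1)}\;.
\end{equation}

\paragraph{Part (b).}
Take $C$ from Theorem~\ref{thm:circuit} with parameter $\delta/4$, and let $k=M^{\delta/4}$. The gap is $M^{1-\delta/2}$, and $M\le m^b$ for a constant $b$ that depends only on $\delta$. Since $d_0-1\ge d-2$, for large $d$ equation~\eqref{eq:eps} gives
\[
G=O\big(\log^{(1-\delta)d}(1/\eps)\big)\le M^{1-2\delta/3}\qquad\text{and}\qquad\log^A(n/\eps)\le\sqrt m\;.
\]
So the procedure decides 3SAT in time $2^{O(\sqrt m)}$, contradicting rETH.

\paragraph{Part (a).}
For small $d$ we need a circuit of nearly linear size. We use the following theorem of Moshkovitz and Raz~\cite{MR10}. For every constant $\zeta>0$, a 3CNF formula of size $m$ can be mapped in polynomial time to a Label Cover instance of size $m^{1+o(1)}$ over alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\zeta$ fraction of them.

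Suppose the instance has $N$ edges. For each vertex $v$ and label $\sigma$, create $\deg(v)$ inputs, and let $Y_{v,\sigma}$ be their AND. Let $C$ be the AND, over all edges $vv'$, of the OR of $Y_{v,\sigma}\wedge Y_{v',\sigma'}$ over the pairs $(\sigma,\sigma')$ that satisfy the edge. With fan-in two, this circuit has $M=m^{1+o(1)}$ nodes and depth $O(\log M)$. A satisfying labeling gives $\opt(C)\le2N$.

Conversely, suppose that $C$ accepts a set of at most $2N\Lambda$ inputs. Let $\ell_v$ be the number of labels with $Y_{v,\sigma}=1$. The sum of $\ell_v+\ell_{v'}$ over all edges is at most $2N\Lambda$, so at least half of the edges have $\ell_v+\ell_{v'}\le4\Lambda$. Choosing one of these labels at random for each vertex satisfies an expected fraction of at least $1/(8\Lambda^2)$ of the edges.

For constant $G$, we take $\Lambda=20c^2(G+1)$ and $\zeta=1/(9\Lambda^2)$, which gives the gap~\eqref{eq:gap} with $k=2N$. By~\eqref{eq:eps}, the procedure runs in time $2^{m^{1/3+o(1)}}$, again contradicting rETH. \qed

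\subsection{From Circuits to Tensors}

We now turn to Proposition~\ref{prop:embed}. Until the last paragraph of its proof, $d\ge4$ is even.

Let $X_1,\dots,X_d$ be finite sets. We call the elements of $X_1\times\dots\times X_d$ {\em cells}. A {\em box} is a nonempty product set $B=S_1\times\dots\times S_d$ of cells. In particular, cells that agree in all but one coordinate form a box. A {\em tensor} $\T$ assigns a real number to each cell, and $\T(B)$ denotes its sum over $B$. Set $\xi=1/(320d)$.

\begin{lemma}\label{lem:boxes}
From $C$ one can compute sets $X_1,\dots,X_d$ of total size $\Theta(M^{1/(d-1)})$ and a list of $O(M)$ boxes. The list consists of {\em equation boxes}, each with a target value in $\{0,1/4\}$, of {\em inequality boxes}, and of one {\em input box} $B_g$ for each input $g$. The following hold:
\begin{itemize}
\item[(i)] Let $R\ge1$, and let $Y$ be a set of inputs with $C(Y)=1$. There is a tensor $\T$, with entries bounded by $2^{O(H+\log M)}R$, such that each equation box sums to its target, each inequality box sums to at least $R$, $\T(B_g)\ge R$ for $g\in Y$, and $\T(B_g)=0$ for $g\notin Y$.
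\item[(ii)] Suppose that under a tensor $\T$ each equation box sums to within $\xi$ of its target and each inequality box sums to at least $-2$. Then $Y=\{g:\T(B_g)>1\}$ satisfies $C(Y)=1$.
\end{itemize}
\end{lemma}

The proof uses a classical routing fact, which follows by induction from K\H{o}nig's edge-coloring theorem.

\begin{fact}[see~\cite{Ben65}]\label{fact:route}
Every permutation of a product of $d$ finite sets is a composition of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. These can be found in time polynomial in the size of the product.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
We first write a linear system. It has variables $z_g,\bar z_g$ for each node $g$, and $a_0,\dots,a_J$ for an odd number $J=H+O(\log M)$ chosen below. The equations are
\[
z_g+\bar z_g=0\;,\qquad a_0=1/4\;,\qquad a_{j+1}+a_j+a_j=0\quad(0\le j<J)\;.
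\]
The inequality constraints bound the following sums from below: $z_{g_1}+\bar z_g$ and $z_{g_2}+\bar z_g$ for each AND gate, $z_{g_1}+z_{g_2}+\bar z_g$ for each OR gate, and $z_{\out}+a_J$. Each input $g$ has a constraint on the single term $z_g$. In total there are $O(M)$ constraints, each on a sum of at most three terms.

Index the constraints by elements of $[q]^{d-1}$, where $q=\Theta(M^{1/(d-1)})$. Each term then occupies its own {\em slot} in $\Omega=[q]^{d-1}\times[3]$. Let $\pi$ be a permutation of $\Omega$ that cycles through the slots of each variable and fixes the unused slots. Using Fact~\ref{fact:route} and inserting identity maps, write $\pi=\pi_{3d}\circ\dots\circ\pi_1$, where $\pi_l$ changes only coordinate $i_l$ and
\[
(i_1,\dots,i_{3d})=(1,\dots,d,\ d,\dots,1,\ 1,\dots,d)\;.
\]
Let $\tau_l\in\Z_3^d$ count, modulo $3$, how often each coordinate occurs among $i_1,\dots,i_l$. The vectors $\tau_0,\dots,\tau_{3d-1}$ are distinct, and $\tau_{3d}=\tau_0=0$.

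The cells are the pairs $(o,\tau)\in\Omega\times\Z_3^d$, where the $i$-th coordinate of a cell consists of the $i$-th coordinates of $o$ and $\tau$. Each constraint gives a box of its own type, formed by the cells $(o,0)$ for its slots $o$. In addition, for each $o\in\Omega$ and $l\in[3d]$, we take the equation box $\{(o,\tau_{l-1}),(\pi_l(o),\tau_l)\}$ with target $0$. Its two cells differ in coordinate $i_l$ only.

To prove (i), let $b_g\in\{0,1\}$ be the value of node $g$ under $Y$. Set $a_j=(-2)^j/4$. For a node $g$ of height $j$, set
\[
z_g=-\bar z_g=(3^HR+2^J)\,b_g-(3^j-1)R\;.
\]
The equations hold, every inequality sum is at least $R$, and the inputs have the required values. Let $z(o)$ be the value of the variable in slot $o$, or $0$ if the slot is unused. Put $\T(\pi_l\circ\dots\circ\pi_1(o),\tau_l)=(-1)^lz(o)$ for $0\le l\le3d$, and let all other entries be $0$. The cases $l=0$ and $l=3d$ agree, since $3d$ is even and $z(\pi(o))=z(o)$. This tensor satisfies (i).

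To prove (ii), we follow the $3d$ routing boxes and obtain $|\T(o,0)-\T(\pi(o),0)|\le3d\xi$. Give each variable the value $\T(o,0)$ of one of its slots. Each $a_j$ has at most three slots, so the equations for the $a_j$ hold up to $\xi+18d\xi\le1/16$. By induction, $|a_j-(-2)^j/4|\le(2^{j+1}-1)/16$. As $J$ is odd, this gives $a_J\le-2^{J-3}$.

Every other variable has $O(M)$ slots. So there is a $\Delta=O(M)$, independent of $J$, such that $|z_g+\bar z_g|\le\Delta$, every inequality sum is at least $-\Delta$, and $z_g\le\Delta$ for inputs $g\notin Y$. By the induction used in the proof of Theorem~\ref{thm:ltf}, each node of height $j$ that evaluates to $0$ under $Y$ has $z_g\le2\Delta(2^{j+1}-1)$. If $C(Y)=0$, then
\[
2^{J-3}\le-a_J\le z_{\out}+\Delta<2^{H+2}\Delta\;.
\]
We choose $J$ to be the least odd integer with $2^{J-3}\ge2^{H+2}\Delta$, which rules this out.
\end{proof}

\subsection{From Tensors to Polynomials on the Hypercube}

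\begin{lemma}\label{lem:cube}
From $C$ one can compute $r=\Theta(M^{1/(d-1)})$, a set $V\subseteq\{0,1\}^r$ of size $O(M^2)$, and a function $t:V\to\{0,1/4\}$ such that:
\begin{itemize}
\item[(i)] There are a set $V'\subseteq V$ with $|V\setminus V'|=\opt(C)$ and a polynomial $F$ of degree at most $d$ with $F=t$ on $V'$ and $F\ge r+2$ on $\{0,1\}^r\setminus V'$. The absolute values of the coefficients of $F$ sum to at most $2^{O(H+\log M)}$.
\item[(ii)] Let $F$ be any polynomial of degree at most $d$. Call $x\in\{0,1\}^r$ {\em bad} if $x\in V$ and $|F(x)-t(x)|>2^{-d}\xi$, or if $x\notin V$ and $F(x)<-1$. Then at least $\opt(C)$ points are bad.
\end{itemize}
\end{lemma}

\begin{proof}
Give each box of Lemma~\ref{lem:boxes} its own address in $[q']^{d-1}$, where $q'=O(M^{1/(d-1)})$. A point of $\{0,1\}^r$ consists of address blocks $a_1,\dots,a_{d-1}\in\{0,1\}^{q'}$, blocks $u_i,v_i\in\{0,1\}^{X_i}$ for $i\in[d]$, and a string $s$ of $\lceil\log_2M\rceil$ bits.

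For a box $B=S_1\times\dots\times S_d$ in the list, a string $s$, and $\sigma\in\{0,1\}^d$, define the point $x(B,s,\sigma)$ as follows. Its address blocks are the standard basis vectors given by the address of $B$. Its block $u_i$ is the indicator vector of $S_i$, and $v_i=\sigma_iu_i$. For input boxes we allow only $s=0$, and for other boxes we allow every $s$. We call these points {\em valid}. For fixed $B$ and $s$, the $2^d$ points form a {\em cube}, whose {\em apex} has $\sigma=(1,\dots,1)$. Different cubes are disjoint.

Let $V$ consist of all valid points except the apexes of inequality boxes. At the apexes of an equation box, let $t$ be its target. Elsewhere let $t=0$.

For (i), consider the polynomial
\[
Q=\sum_{i<d}\Big(1-\sum_ja_{i,j}\Big)^2+\sum_{b\in[q']^{d-1}}D_b\prod_{i<d}a_{i,b_i}+\sum_{i,j,j'}(v_{i,j}u_{i,j'}-v_{i,j'}u_{i,j})^2\;.
\]
Here $D_b=1$ if no box has address $b$. Otherwise, $D_b$ is the affine function giving the Hamming distance of $(u_1,\dots,u_d)$ from the value prescribed for that box, plus the Hamming weight of $s$ if it is an input box.

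The degree of $Q$ is at most $d$, and on $\{0,1\}^r$ each of its terms is a nonnegative integer. The first two sums vanish exactly when the address blocks, the $u_i$ and $s$ are those of a valid point. Given this, the third sum vanishes exactly when $v_i\in\{0,u_i\}$ for all $i$. So the zeros of $Q$ in $\{0,1\}^r$ are the valid points.

Take $\T$ from Lemma~\ref{lem:boxes}(i), with $R=r+2$ and an optimal $Y$, and set
\[
F=\sum_{\text{cells }j}\T(j)\prod_{i=1}^dv_{i,j_i}+\Big(R+\sum_{\text{cells }j}|\T(j)|\Big)Q\;.
\]
On a cube of a box $B$, this equals $\T(B)$ at the apex and $0$ at the other points. It is at least $R$ at invalid points. So (i) holds, with $V\setminus V'$ the set of apexes of the boxes $B_g$ for $g\in Y$.

For (ii), let $\T(j)$ be the coefficient of $\prod_iv_{i,j_i}$ in $F$. As a function of $\sigma$, the value $F(x(B,s,\sigma))$ is a polynomial of degree at most $d$. Its coefficient of $\sigma_1\cdots\sigma_d$ is $\T(B)$, because a monomial of $F$ that uses all $d$ blocks $v_i$ can use no other variable. Hence
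\begin{equation}\label{eq:cube}
\sum_{\sigma\in\{0,1\}^d}(-1)^{d-\sum_i\sigma_i}F(x(B,s,\sigma))=\T(B)\;.
\end{equation}

Suppose that there are fewer than $\opt(C)\le M$ bad points. Each equation box and each inequality box has at least $M$ cubes, so one of them has no bad point. By~\eqref{eq:cube}, the hypotheses of Lemma~\ref{lem:boxes}(ii) hold. Therefore at least $\opt(C)$ input boxes have $\T(B_g)>1$. By~\eqref{eq:cube} again, the cube of each of these contains a bad point, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:embed}}

Take $r$, $V$ and $t$ from Lemma~\ref{lem:cube}, and let $n=r+1$. We write points of $\R^n$ as $(x,z)$ with $x\in\R^r$, and we first work with Lebesgue measure.

Let $\rho=2^{-c_1(H+\lceil\log_2M\rceil)}$ for a large constant $c_1$. For $v\in\{0,1\}^r$, let
\[
U_v=\{v+\rho\eta:\|\eta\|_2^2\le r+2\}\;.
\]
These balls are disjoint. Let $\nu$ be their common volume, and let $\mathcal R=\bigcup_vU_v\times[-n,n]$.

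Let $T_d$ be the Chebyshev polynomial of degree $d$. Since $d$ is even, $T_d\ge-1$ everywhere, and $T_d(z)\ge|z|$ for $|z|\ge1$. The set of positively labeled points is
\[
P=\bigcup_{v\in V}\big\{(v+\rho\eta,z):\ r-\|\eta\|_2^2-t(v)-T_d(z)\ge0\big\}\ \subseteq\ \mathcal R\;.
\]

\begin{lemma}\label{lem:complete}
There is a polynomial $p$ of degree $d$ such that $\{p\ge0\}$ is contained in $\mathcal R$ and differs from $P$ on a set of volume $O(\nu\cdot\opt(C))$.
\end{lemma}

\begin{proof}
Take $F$ and $V'$ from Lemma~\ref{lem:cube}(i), and define
\[
p(x,z)=r-\rho^{-2}\sum_{i=1}^rg(x_i)-F(x)-T_d(z)\;,\qquad g(s)=s^2(1-s)^2\cdot\frac{1+(2s-1)^{d-4}}2\;.
\]
If $s$ is at distance $\theta$ from $\{0,1\}$, then $g(s)\ge(\theta^2+\theta^d)/16$, and $g(s)=\theta^2+O(\theta^3)$ when $\theta\le1/2$.

Given $x$, let $v$ be a nearest vertex of $\{0,1\}^r$. Write $x=v+\rho\eta$ and $\theta=\|x-v\|_\infty$. The coefficient bound gives $|F(x)-F(v)|\le\Gamma(\theta+\theta^d)$ for some $1\le\Gamma\le2^{O(H+\log M)}$. If $p(x,z)\ge0$, then, since $F(v)\ge0$,
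\[
\rho^{-2}(\theta^2+\theta^d)/16\le r+1+\Gamma(\theta+\theta^d)\;.
\]
As $\rho\le1/(32\Gamma)$, this forces $\theta\le5\rho\sqrt{r+2}$. Throughout the region where this last bound holds, which includes $U_v$, we have
\begin{equation}\label{eq:local}
\big|p(x,z)-\big(r-\|\eta\|_2^2-F(v)-T_d(z)\big)\big|\le\zeta\;,\qquad\zeta=O(\rho r^3\Gamma)\;.
\end{equation}
We take $c_1$ large enough that $\zeta\le1/(2n|V|)$. By~\eqref{eq:local}, $p(x,z)\ge0$ implies $\|\eta\|_2^2+F(v)<r+2$ and $T_d(z)\le n$. Hence $v\in V'$ and $(x,z)\in U_v\times[-n,n]$.

It remains to bound the disagreement in each set $U_v\times[-n,n]$ with $v\in V$. If $v\in V'$, then $F(v)=t(v)$. By~\eqref{eq:local}, for each $z$ a disagreement confines $\|\eta\|_2^2$ to an interval of length $2\zeta$. For a uniform point of $U_v$, the variable $\|\eta\|_2^2$ has density at most $1/2$. So these vertices contribute at most $2n|V|\zeta\nu\le\nu$ in total.

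Each of the $\opt(C)$ vertices of $V\setminus V'$ contributes its whole piece of $P$. This piece has volume at most
\[
\nu\int_\R\max\{0,\,1-T_d(z)/r\}^{r/2}\,dz\ \le\ \nu\int_\R e^{-T_d(z)/2}\,dz=O(\nu)\;.\qedhere
\]
\end{proof}

For the converse, we need a fact about univariate polynomials.

\begin{claim}\label{clm:line}
There is a constant $\alpha\in(0,1)$, depending only on $d$, with the following property. Let $|s|\le1/4$, and let $w(z)$ have degree at most $d$. Suppose that $\sign(w(z))=\sign(s-T_d(z))$ on $[-2,2]$, outside a set of measure at most $\alpha$. Then the coefficient of $z^d$ in $w$ is $-2^{d-1}\lambda$ for some $\lambda>0$, and
\[
|w(z)/\lambda-(s-T_d(z))|\le2^{-d}\xi\qquad\text{for all }z\in[-1,1]\;.
\]
\end{claim}

\begin{proof}
The polynomial $s-T_d$ has leading coefficient $-2^{d-1}$. It has $d$ simple roots in $(-1,1)$, at distance $\Omega(1)$ from one another. Within distance $2\alpha$ of each root, $w$ takes both a negative and a nonnegative value, so it has a root there. For small $\alpha$ these $d$ roots of $w$ are distinct, and $w$ is not identically zero. So $w$ has degree $d$ and no other roots. It is negative somewhere in $[3/2,2]$, so $\lambda>0$. Comparing the two factorizations bounds the difference by $O(\alpha)$ on $[-1,1]$.
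\end{proof}

\begin{lemma}\label{lem:sound}
For every polynomial $w$ on $\R^n$ of degree at most $d$, the sets $\{w\ge0\}\cap\mathcal R$ and $P$ differ on a set of volume $\Omega(\nu\cdot\opt(C))$.
\end{lemma}

\begin{proof}
Let $\beta$ be this volume. Choose $\eta$ uniformly from the shell $r-1/4\le\|\eta\|_2^2\le r$, and choose $z_0$ uniformly from $[-1,1]$. The shell makes up at least an $e^{-1}(1-e^{-1/8})\ge1/25$ fraction of the ball $\|\eta\|_2^2\le r+2$. For a vertex $v$, let $\beta_v$ be the measure of the set of $z\in[-2,2]$ for which $\sign(w)$ misclassifies $(v+\rho\eta,z)$. Then $\sum_v\E[\beta_v]\le25\beta/\nu$.

Call $v$ {\em wrong} if $v\in V$ and $\beta_v>\alpha$, or if $v\notin V$ and $w(v+\rho\eta,z_0)\ge0$. In both cases, $v$ is wrong with probability at most $\E[\beta_v]/\alpha$. We can therefore fix $\eta$ and $z_0$ so that at most $25\beta/(\alpha\nu)$ vertices are wrong. It suffices to show that at least $\opt(C)$ are wrong. Since $|V|\ge\opt(C)$, we may assume that some vertex of $V$ is not wrong.

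For each $v\in V$ that is not wrong, Claim~\ref{clm:line} applies to $z\mapsto w(v+\rho\eta,z)$, with $s=r-\|\eta\|_2^2-t(v)$. Because $w$ has total degree at most $d$, its coefficient of $z^d$ does not depend on $x$. So the same $\lambda>0$ serves all of these vertices. Define
\[
F(x)=r-\|\eta\|_2^2-T_d(z_0)-w(x+\rho\eta,z_0)/\lambda\;,
\]
a polynomial of degree at most $d$ in $x$.

If $v\in V$ is not wrong, the claim gives $|F(v)-t(v)|\le2^{-d}\xi$. If $v\notin V$ is not wrong, then $F(v)\ge-T_d(z_0)\ge-1$. So every vertex that is bad for $F$ is wrong, and Lemma~\ref{lem:cube}(ii) finishes the proof.
\end{proof}

\paragraph{Passing to the Gaussian Measure.}
The region $\mathcal R$ lies in the ball of radius $2n$ about the origin. Let $y$ equal $1$ on the scaled set $P/(2n)$ and $-1$ elsewhere. On the unit ball, the Gaussian density is within a factor $2$ of $(2\pi)^{-n/2}$. Lemmas~\ref{lem:complete} and~\ref{lem:sound} therefore give (i) and (ii) with $\mu=\nu(2n)^{-n}(2\pi)^{-n/2}$. Since $\nu=\rho^re^{\Theta(r)}$, we have $\log(1/\mu)=\Theta(n(H+\log M))$. This proves the proposition for even $d$.

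\paragraph{Odd Degrees.}
For odd $d$, take the function $y$ built for degree $d-1$, add a coordinate $x_0$, and use the labels $\sign(x_0)y(x)$. Multiplying the polynomial in (i) by $x_0$ preserves its error. For (ii), suppose that $w(x_0,x)$ has degree at most $d$ and that $\sign(w)$ has error $\beta$. For fixed $x_0>0$, the polynomial $w(x_0,x)-w(-x_0,x)$ has degree at most $d-1$ in $x$. Its sign is $y(x)$ whenever $\sign(w)$ is correct at both $(x_0,x)$ and $(-x_0,x)$. So for some $x_0$ it has error at most $2\beta$, and the even case gives $\beta=\Omega(\mu\cdot\opt(C))$. \qed

\begin{remark}
For even $d$, the proof uses only that the density is nearly constant on a small ball. An isotropic log-concave density on $\R^n$ has value $2^{\pm O(n\log n)}$ at the origin, and is within a factor $2$ of that value on the ball of radius $1/(9n)$~\cite[Theorem 5.14]{LV07}. We can scale by $1/(18n^2)$ instead of $1/(2n)$, and estimate $\mu$ within a constant factor from $2^{O(n\log n)}$ samples. So for even $d$, Theorem~\ref{thm:ptf} holds for every efficiently samplable sequence of isotropic log-concave distributions, one in each dimension.
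\end{remark}

\end{document}
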